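# A Complete Criterion for Identifying Direct and Indirect Effects of Sequential Random Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

Didelez, Dawid & Geneletti (2006) define direct and indirect effects by drawing the mediator from its unknown distribution under a baseline treatment, and give sufficient conditions for identifiability. We give a necessary and sufficient condition. It applies to any DAG with hidden variables, any number of treatments and sequentially drawn mediators, arbitrary sets of earlier conditioning variables, and any collection of observational and experimental distributions of the observed variables. It can be checked graphically in polynomial time.

## 1 INTRODUCTION

A direct effect can be described by a regime that sets a treatment $X$ to $x$ and draws a mediator $Z$ from the distribution it would have under $x^*$, within strata of covariates $W$. With $\sigma$ denoting regime indicators, the response then has distribution

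$$\theta(x,x^*)=\sum_{w,z}p(y|w;\sigma_X=x,\sigma_Z=z)\,p(z|w;\sigma_X=x^*)\,p(w). \tag{1}$$

Didelez, Dawid & Geneletti (2006, Section 4.4) identify (1) from observational data when $W$ removes the confounding between $Z$ and $Y$ (their condition (9)) and five further independence conditions hold. Such effects are now called randomized interventional effects. They have been extended to intermediate confounding (VanderWeele et al., 2014), several mediators (Vansteelandt & Daniel, 2017) and time-varying mediators (VanderWeele & Tchetgen Tchetgen, 2017; Zheng & van der Laan, 2017), in each case under sufficient conditions.

Complete criteria are known for three neighbouring problems:

- conditional intervention distributions (Shpitser & Pearl, 2006b; Kivva et al., 2023);
- policies specified by the analyst (Shpitser & Sherman, 2018; Correa & Bareinboim, 2020);
- path-specific effects and other counterfactuals of one individual (Avin et al., 2005; Shpitser, 2013; Correa et al., 2021; Raghavan & Bareinboim, 2026).

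None of these settles (1). Its policy is itself an unknown feature of the model, and the mediator is drawn afresh instead of taking the individual's own counterfactual value. One can apply a complete algorithm to each factor, but this only gives a sufficient condition, because unidentifiable parts of different factors can cancel in the sum.

We show that one elementary reduction accounts for all such cancellations, and that its applicability can be decided from the graph. Once it no longer applies, the target is identifiable exactly when every remaining factor is. To our knowledge this is the first complete criterion for these effects in arbitrary graphs, even for (1). Related work eliminates sums from observational formulas (Tikka & Karvanen, 2017; Lodato et al., 2026) or verifies a proposed formula (Freni et al., 2026). The difficulty here is to prove that no formula exists when the criterion fails.

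Section 2 fixes notation and states the results we use. Section 3 defines the effects and the reduction. Section 4 proves the criterion, extends it to contrasts and specializes it to (1). Section 5 discusses its scope.

## 2 PRELIMINARIES

Let $G$ be a DAG with observed vertices $V$ and any number of hidden vertices. We fix a topological order, to which 'earlier' and 'last' refer.

### 2.1 MODELS AND REGIMES

A *model* gives each vertex $s$ a finite state space and a *mechanism* $p(v_s|v_{\mathrm{pa}(s)})$. Observed variables have at least two states, and $p(v_V)>0$. The atomic regime $\sigma_E=v_E$, for $E\subseteq V$, removes the mechanisms of $E$ and fixes its values. As $p(v_{V\setminus E};\sigma_E=v_E)\ge p(v_V)$, all conditional pmfs below exist.

Treatment levels such as $x$ and $x^*$ are vectors of *labels*, one for each treatment variable, and a model assigns a state to each label. The *product* $M\otimes N$ of two models runs them independently, pairing their states and their label values. Its intervention distributions are the products of those of $M$ and $N$. A superscript indicates the model when necessary.

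The data are described by a nonempty family $\mathcal E$ of subsets of $V$. They consist of $p(v_{V\setminus E};\sigma_E=v_E)$ for all $E\in\mathcal E$ and all $v_V$, so an observational study is $\mathcal E=\{\emptyset\}$. A quantity is *identifiable* if it agrees in any two models with the same observed state spaces, label values and data.

Different labels may be assigned the same state. Excluding this would change none of the results, since we can take the product with a fixed model that separates the labels.

### 2.2 KERNELS

A *kernel* for $t\in V$ is an expression

$$k=p(v_t|v_B;\sigma_A=v_A,\sigma_X=x),$$

where $A,B,X$ are disjoint subsets of $V\setminus t$, the *inputs* $A\cup B$ are earlier than $t$, and $x$ consists of labels.

Consider the vertices that have a directed path, possibly of length zero, to $B\cup t$ avoiding $A\cup X$. An arrow between two of them is a *link* if its tail is not in $B$. The *core* $S$ of $k$ is the connected component of $t$ under links, ignoring directions. Let $I=S\setminus(B\cup t)$. The sum defining $p(v_t,v_B;\sigma_A=v_A,\sigma_X=x)$ factorizes over the components, and only the factor for $S$ involves $v_t$. Hence

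$$k=\frac{F}{\sum_{v_t}F},\qquad F=\sum_{v_I}\prod_{s\in S}p(v_s|v_{\mathrm{pa}(s)}). \tag{2}$$

Every parent of $S$ outside $S$ lies in $A\cup B\cup X$. The *normal form* of $k$ conditions on $B\cap S$, sets these outside parents to their input values or labels, and omits everything else. This is essentially the reduction of Shpitser & Pearl (2006b). The normal form has the same core and the same $F$, so it equals $k$, and it has no new inputs.

For a kernel in normal form we have $B\subseteq S$, $A\cup X=\mathrm{pa}(S)\setminus S$ and $F=p(v_t,v_B;\sigma_A=v_A,\sigma_X=x)$. The tails of the links in $S$ are exactly the vertices of $I$.

### 2.3 KNOWN IDENTIFICATION RESULTS

The latent projection of $G$ has vertex set $V$. It has $a\to b$ if $G$ has a directed path from $a$ to $b$ with hidden interior, and $a\leftrightarrow b$ if some hidden vertex has such paths to both. The *districts* of a set are its components under the edges $\leftrightarrow$ within it.

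Let $D$ be a set that forms one district, and let $E\in\mathcal E$ be disjoint from $D$. Starting from $V\setminus E$, alternately keep only the ancestors of $D$ and only the district containing $D$, each time in the projection restricted to the current set. We call $D$ *reachable* if this ends in $D$ for some such $E$.

We use two published results.

**(F1)** The pmf $p(v_C;\sigma_A=v_A)$ is identifiable if and only if every district of the set of ancestors of $C$, taken in the projection with $A$ deleted, is reachable. The identifying formula is then given by a known algorithm (Tian & Pearl, 2002; Shpitser & Pearl, 2006a; Huang & Valtorta, 2006; for general $\mathcal E$, Lee et al., 2019; Kivva et al., 2022).

**(F2)** Suppose that moving any one variable from $B$ to $A$ changes $p(v_t|v_B;\sigma_A=v_A)$ in some model. Then this conditional pmf is identifiable if and only if $p(v_t,v_B;\sigma_A=v_A)$ is (Shpitser & Pearl, 2006b; Kivva et al., 2023, Theorem 3).

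The versions of Kivva et al. are proved for positive models with one hidden root for each edge $\leftrightarrow$. They transfer to $G$ as usual: the formulas remain valid, and counterexamples can be reproduced by letting hidden vertices relay values.

## 3 DIRECT / INDIRECT EFFECTS

### 3.1 SEQUENTIAL RANDOM INTERVENTIONS

A *plan* $\Pi$ consists of a set $H\subseteq V$ and, for each $t\in H$, a kernel $k_t$ with inputs $T_t=A_t\cup B_t\subseteq H$. Different kernels may use different regimes. The plan defines the pmf

$$\pi(v_H)=\prod_{t\in H}k_t,$$

and the target is a marginal $\pi(v_Y)$ with $Y\subseteq H$. Note that $\pi^{M\otimes N}=\pi^M\pi^N$.

Suppose, for instance, that $X$ is set to $x$ and each mediator $Z_j$ is drawn from $p(z_j|w_j;\sigma_X=x^j)$. Here $W_j$ is any set of earlier observed variables outside $X$. It may include post-treatment covariates, and it may include or omit earlier mediators. Let $H$ consist of $Y$, the mediators and the $W_j$. For a non-mediator in $H$, take the kernel that conditions on the earlier non-mediators in $H$, sets the earlier mediators to their drawn values, and sets $X$ to $x$. By the chain rule these kernels multiply to $p(v_{H\setminus Z};\sigma_X=x,\sigma_Z=z)$, so $\pi$ is the distribution of $H$ under the regime. This covers (1) as well as joint, independent and time-varying draws of the mediators.

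When the plan uses the two label vectors $x$ and $x^*$, which may share components, we write $\theta(x,x^*)=\pi(v_Y)$. Substituting one vector for the other gives

$$DE=\theta(x,x^*)-\theta(x^*,x^*),\qquad IE=\theta(x,x)-\theta(x,x^*).$$

Identifying such a contrast of pmfs is equivalent to identifying the contrast of means for every numerical coding of $Y$.

**Example 1:** Take the arrows $X\to Z_1\to L\to Z_2\to Y$, $X\to L$ and $X\to Y$. Add a separate hidden parent for each of $W\leftrightarrow X$, $W\leftrightarrow Z_1$, $W\leftrightarrow Z_2$ and $Z_1\leftrightarrow Y$, with $W$ first among the observed variables. Set $X$ to $x$, and draw the mediators from

$$p(z_1|w;\sigma_X=x^*)\quad\text{and}\quad p(z_2|w,z_1,l;\sigma_X=x^*).$$

The edge $Z_1\leftrightarrow Y$ violates condition (9) of Didelez et al. It also makes $\{Z_1,Y\}$ a recanting district for the natural direct effect in the sense of Shpitser (2013). We shall see that neither mediator distribution is identifiable, but that $\theta(x,x^*)$ is.

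### 3.2 REDUCED PLANS

Let all kernels be in normal form, and let $P_t$ denote the distribution under the regime of $k_t$. Define

$$R_t=\Big(Y\cup\bigcup_{s>t}T_s\Big)\cap\{s\in H:s\le t\},\qquad R_t^-=(R_t\cup T_t)\setminus t.$$

Thus $R_t$ contains the variables still needed after step $t$, and the kernels up to $t$ affect the target only through $\pi(v_{R_t})$. If $t\notin R_t$, then $t$ can be deleted from the plan.

Call $b\in B_t\setminus R_t$ *redundant at* $t$ if

$$g_t=\frac{\pi(v_{R_t^-})}{P_t(v_{B_t})} \tag{3}$$

is free of $v_b$ in every model.

Removing a redundant $b$ from $B_t$ leaves the target unchanged. Indeed, $\pi(v_{R_t})$ is a marginal of $g_tP_t(v_t,v_{B_t})$. Summing first over $v_b$ gives

$$g_tP_t(v_t,v_{B_t\setminus b})=\pi(v_{R_t^-\setminus b})\,P_t(v_t|v_{B_t\setminus b}),$$

because $\pi(v_{R_t^-\setminus b})=g_tP_t(v_{B_t\setminus b})$.

A plan is *reduced for* $Y$ if its kernels are in normal form, every $t$ lies in $R_t$, and no variable is redundant at any $t$. The part of such a plan before $t$ is reduced for $R_t^-$, since it has the same sets $R_s$.

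## 4 IDENTIFICATION

**Theorem 1:** *Given $G$, a plan and a set $Y$, the graphical procedure of Section 4.3 finds in polynomial time a reduced plan that has the same $\pi(v_Y)$ in every model. For any $\mathcal E$ and any such reduced plan, the following are equivalent.*

1. *The target $\pi(v_Y)$ is identifiable.*
2. *Every kernel of the reduced plan is identifiable.*
3. *For every kernel of the reduced plan, with core $S$, every district of $S\cap V$ is reachable.*

The proof takes up Sections 4.1 to 4.3. The main step is to enlarge any model slightly, so that the target of the enlarged model reveals the inputs of the last kernel in the original one.

### 4.1 A PERTURBATION

The construction adapts the parity idea of Shpitser & Pearl (2006a) and the small perturbations of Evans (2018). Fix a kernel $k$ for $t$ in normal form, with core $S$ and $n=|S|$. Choose

- a model $M$, a set $K\subseteq A\cup B\cup X$ and a configuration $u$ of $K$ in $M$;
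- a model $N$ with positive mechanisms, whose states are written $\tilde v$;
- a configuration $\alpha$ of $V$ in $N$, and states $\beta_b\ne\alpha_b$ for $b\in B$.

In the model $M_\epsilon$, vertex $s$ has the *base* coordinate $v_s$ and the *added* coordinate $\tilde v_s$. It also carries an added sign $\xi_e=\pm1$ for each link $e$ in $S$ with tail $s$, and $t$ carries an added sign $\zeta$. Labels receive their values in $M$ and $N$, with all signs $+1$.

For $s\in S$, let $d_s$ be the number of signs carried by $s$, so that $d_s\ge1$ exactly when $s\notin B$. Let $\chi_s$ be the product of $\xi_e$ over all links incident to $s$, multiplied by $\zeta$ if $s=t$. Let $\gamma_s$ be the indicator that $v$ agrees with $u$ on $K\cap(s\cup\mathrm{pa}(s))$ and that $\tilde v$ agrees with $\alpha$ on $A\cap\mathrm{pa}(s)$. Put $\phi_b=1(\tilde v_b=\alpha_b)-1(\tilde v_b=\beta_b)$.

Writing $p_s^M$ and $p_s^N$ for the two given mechanisms of $s$, its mechanism in $M_\epsilon$ is $p_s^Mq_s$, where

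$$q_s=\begin{cases}p_s^N,&s\notin S,\\ p_s^N\,2^{-d_s}(1+\epsilon\gamma_s\chi_s),&s\in S\setminus B,\\ p_s^N+\epsilon\gamma_s\chi_s\phi_s,&s\in B.\end{cases} \tag{4}$$

For small $\epsilon$, each $q_s$ is a positive pmf for the added coordinates of $s$, given $v_s$ and the states of its parents. At $\epsilon=0$ we obtain $M\otimes N$ with independent fair signs attached.

A superscript $\epsilon$ refers to $M_\epsilon$, and we suppress added coordinates in the notation. We write $\Delta f=f|_{\zeta=1}-f|_{\zeta=-1}$.

**Lemma 1:**

(a) *Under any atomic regime, the observed pmf of $M_\epsilon$ is that of $M$ times a positive factor that does not depend on the mechanisms of $M$.*

(b) *With $P_t$ the distribution under the regime of $k$,*

$$\Delta k^\epsilon=\epsilon^n\,k^M\,1(v_K=u)\,\tau(\tilde v),\qquad \tau=\frac{1(\tilde v_A=\alpha_A)\,\psi(\tilde v)\prod_{b\in B}\phi_b}{P_t^N(\tilde v_B)}, \tag{5}$$

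*where $\psi=\sum_{\tilde v_I}\prod_{s\in S\setminus B}p_s^N$ is a positive pmf in $\tilde v_t$.*

(c) *Let $P$ be the distribution under any atomic regime, and let $C$ be a set of observed variables that it does not set. Then $P^\epsilon(v_C)$ is a polynomial in $\epsilon$. Its coefficient of $\epsilon^n$ is $c'P^M(v_C,V_K=u)$, where $c'$ depends neither on the base coordinates nor on $u$.*

*Proof.* The $q_s$ involve base coordinates only through the observed $v_K$. The sums over hidden base coordinates and hidden added coordinates therefore separate, which gives (a).

For (b), evaluate $F$ of (2) in $M_\epsilon$. Since $K\cap I=\emptyset$, the factor $F^M$ comes out of the sum. Expand $\prod_{s\in S}q_s$ according to the set $S'$ of vertices contributing their $\epsilon$-term. Every $\xi_e$ is carried by a vertex of $I$ and is summed over. A term therefore vanishes if some link has exactly one end in $S'$. As $S$ is connected, only $S'=\emptyset$ and $S'=S$ remain. Moreover $\prod_s\chi_s=\zeta$ and $\prod_s\gamma_s=1(v_K=u)1(\tilde v_A=\alpha_A)$. Hence

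$$F^\epsilon=\tfrac12F^M\Big[F^N+\epsilon^n\zeta\,1(v_K=u)\,1(\tilde v_A=\alpha_A)\,\psi\prod_{b\in B}\phi_b\Big].$$

The sum of this over $(v_t,\tilde v_t,\zeta)$ is $P_t^M(v_B)P_t^N(\tilde v_B)$, and (5) follows.

For (c), the coefficient is zero if the regime sets a vertex of $S$. Otherwise it arises by taking the $\epsilon$-term at every vertex of $S$. The product of these terms involves base coordinates only through $1(v_K=u)$, and the sums again separate. ∎

**Lemma 2:** *A kernel in normal form depends, in some model, on each of its inputs and on the state assigned to each of its labels. Two kernels for $t$ agree in all models if and only if they have the same normal form.*

*Proof.* For $a\in A\cup B\cup X$, apply (5) with $K=\{a\}$ and $\tilde v=\alpha$. For $\epsilon\ne0$, the difference $\Delta k^\epsilon$ is nonzero exactly when the base value of $a$ is $u$. This proves the first claim.

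Now let two normal forms $k$ and $k'$ agree in all models. Replacing $\epsilon$ by zero in a single $q_s$, $s\in S$, makes $\Delta k^\epsilon$ vanish. Thus $k$ depends on the mechanism of every vertex of its core, and by (2) on no other. The two cores therefore coincide. By the first claim so do the inputs, and hence so do $B$, $A$ and $X$.

Suppose that some $a\in X$ had different labels in $k$ and $k'$. Assign these labels different states in $M$, take $K=\{a\}$, and let $u$ be the first of the two states. Then (5) gives $\Delta k^\epsilon\ne0=\Delta k'^\epsilon$, a contradiction. The converse is (2). ∎

Moving a variable from $B$ to $A$ removes it from the core. By Lemma 2, (F2) therefore applies to every normal form. The ancestral set in (F1) for $p(v_t,v_B;\sigma_A=v_A,\sigma_X=x)$ is $S\cap V$. This proves that statements 2 and 3 of Theorem 1 are equivalent.

### 4.2 NECESSITY

**Lemma 3:** *Let a plan be reduced for $R$ and have last variable $t$. Perturb $k_t$ with $K=T_t\setminus R$. One can choose $N,\alpha,\beta$ and values of the added coordinates on $R$, other than $\zeta$, such that*

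$$\Delta\pi^\epsilon(v_R)=c\,\epsilon^n\,\pi^M(v_R,v_K=u)+O(\epsilon^{n+1}) \tag{6}$$

*for all $M$, $u$ and $v_R$, with one constant $c\ne0$.*

*Proof.* Write $R^-=(R\setminus t)\cup K$. Then $\Delta\pi^\epsilon(v_R)$ is the sum of $\pi^\epsilon(v_{R^-})\Delta k_t^\epsilon$ over all coordinates of $K$. The vertices of $K$ carry no signs. If $R^-$ carries $d$ signs, then

$$\pi^\epsilon(v_{R^-})=2^{-d}\pi^M(v_{R^-})\pi^N(\tilde v_{R^-})+O(\epsilon).$$

By (5), equation (6) holds with $c=2^{-d}\sum_{\tilde v_K}\pi^N(\tilde v_{R^-})\tau(\tilde v)$. It remains to make $c$ nonzero.

Put $\tilde v_{R\setminus t}=\alpha_{R\setminus t}$ and sum $2^dc$ over $\tilde v_t$, which removes $\psi$. With $g_t$ as in (3), the result is

$$\sum_{D\subseteq B_t\setminus R}(-1)^{|D|}g_t^N(\alpha[D]), \tag{7}$$

where $\alpha[D]$ has $\beta_b$ in place of $\alpha_b$ for $b\in D$.

No $b\in B_t\setminus R$ is redundant. For each such $b$ there is thus a model $N_b$ in which $g_t$ takes different values at two configurations $\alpha^b,\beta^b$ that differ only at $b$. By continuity we may take its mechanisms to be positive. Let $N_0$ be any model with positive mechanisms and $\alpha^0$ any of its configurations.

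Take $N=N_0\otimes\bigotimes_bN_b$ and $\alpha=(\alpha^0,(\alpha^b)_b)$. For $b\in B_t\setminus R$, obtain $\beta_b$ from $\alpha_b$ by changing only its $N_b$-coordinate, to $\beta^b_b$. The other $\beta_b\neq\alpha_b$ are arbitrary. As $g_t$ multiplies over products of models, (7) equals

$$g_t^{N_0}(\alpha^0)\prod_{b\in B_t\setminus R}\big[g_t^{N_b}(\alpha^b)-g_t^{N_b}(\beta^b)\big]\ne0.$$

Hence $c\ne0$ for some $\tilde v_t$. ∎

Consider a relation between models with the same observed state spaces. We call it *stable* if it is preserved when the same perturbation is applied to both models. A quantity is *invariant* if it agrees in related models.

**Lemma 4:** *For a stable relation and a plan reduced for $R$, the marginal $\pi(v_R)$ is invariant if and only if every kernel is.*

*Proof.* Invariant kernels give an invariant marginal. For the converse we use induction on $|H|$, the empty plan being trivial.

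Let $M$ and $M'$ be related. Then $\pi(v_R)$ agrees in $M_\epsilon$ and $M'_\epsilon$ for all small $\epsilon$ and all $u$. By (6), $\pi(v_{R\cup K})$ agrees in $M$ and $M'$. Since $\pi(v_{R\cup K})=\pi(v_{R^-})k_t$, summing over $v_t$ shows that $\pi(v_{R^-})$ is invariant, and dividing shows that $k_t$ is. The plan without $t$ is reduced for $R^-$, so the induction hypothesis applies. ∎

By Lemma 1(a), having the same data and label values is a stable relation. Statements 1 and 2 of Theorem 1 are therefore equivalent.

### 4.3 GRAPHICAL CHECK

It remains to decide redundancy from the graph. We do this by a backward recursion for a slightly more general question.

A *comparison* $(\Pi,R,P,C,J)$ consists of a plan $\Pi$ reduced for $R$, a distribution $P=p(\cdot\,;\sigma_{A'}=v_{A'},\sigma_{X'}=x')$ with $A'\subseteq R$, and sets $J\subseteq C\subseteq R$. The sets $C$, $A'$ and $X'$ are disjoint. The comparison *holds* if $\pi(v_R)/P(v_C)$ is free of $v_J$ in every model. It holds trivially when $J=\emptyset$, and in particular for the empty plan.

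For a nonempty plan, let $t$ be the last variable, let $K=T_t\setminus R$ and $R^-=(R\setminus t)\cup K$, and let $\Pi^-$ be the plan without $t$. If $t\in A'$ we delete it from $A'$, which affects no earlier variable. If $t\in C$ we put $k'=P(v_t|v_{C\setminus t})$. We call $t$ *tied* if $t\in J$, or if $t\in C$ and the normal form of $k'$ has an input in $J$.

**Lemma 5:**

(a) *If $t$ is not tied, the comparison holds if and only if $T_t\cap J=\emptyset$ and $(\Pi^-,R^-,P,C\setminus t,J)$ holds.*

(b) *If $t$ is tied, the comparison holds if and only if all of the following are true:*

- $K\cap X'=\emptyset$;
- *$k_t$ is the normal form of $P(v_t|v_{(C\cup K)\setminus t})$;*
- *$(\Pi^-,R^-,P,(C\cup K)\setminus t,(J\cup K)\setminus t)$ holds.*

*Proof of (a).* The ratio $P(v_C)/P(v_{C\setminus t})$ is free of $v_J$, so we may replace $C$ by $C\setminus t$. Under the stated conditions, $k_t\,\pi(v_{R^-})/P(v_{C\setminus t})$ is free of $v_J$. Summing over $v_K$ proves sufficiency.

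Conversely, suppose that the comparison holds, and apply it in $M_\epsilon$ with the choices of Lemma 3. The denominator $P^\epsilon(v_{C\setminus t})$ does not involve $\zeta$. It tends to $P^M(v_{C\setminus t})$ times a positive function of the added coordinates. Apply $\Delta$, divide by $\epsilon^n$ and let $\epsilon\to0$. By (6), the ratio $\pi^M(v_{R\cup K})/P^M(v_{C\setminus t})$ is free of $v_J$.

Summing over $v_t$ shows that the smaller comparison holds. Dividing the two ratios shows that $k_t$ is free of $v_J$. As $M$ was arbitrary, Lemma 2 gives $T_t\cap J=\emptyset$.

*Proof of (b).* Under the stated conditions, $\pi(v_{R\cup K})/P(v_{C\cup K})$ is free of $v_{J\cup K}$. Since $K\cap A'=\emptyset$, summing numerator and denominator over $v_K$ proves sufficiency.

Conversely, suppose that the comparison holds. Put

$$h=\frac{\pi(v_{R\setminus t})}{P(v_{C\setminus t})},\qquad \mu=\pi(v_t|v_{R\setminus t}),\qquad r=\frac{\mu}{k'}.$$

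We first show that $r=1$ in every model. Let $t$ have $m$ states, and replace its mechanism $p_t$ by $(p_t+\lambda)/(1+\lambda m)$, where $\lambda\ge0$. As $t$ is last, $h$ does not change. Both $\mu$ and $k'$ are averages of $p_t$ with weights that do not change either. Hence $h(\mu+\lambda)/(k'+\lambda)$ is free of $v_J$. Letting $\lambda\to\infty$ shows that $h$ is free of $v_J$, and therefore so is

$$\frac{\mu+\lambda}{k'+\lambda}=1+(r-1)\frac{k'}{k'+\lambda}\qquad\text{for every }\lambda\ge0. \tag{8}$$

In particular $r$ is free of $v_J$. If $t\in J$, this gives $r=1$, because $\mu$ and $k'$ are both pmfs in $v_t$.

If $t\notin J$, then (8) forces $r=1$ at any two configurations that differ only on $J$ and have different values of $k'$. By Lemma 2, some model $N'$ has such a pair $a,a'$. For any $M$ and $v$, the configurations $(v,a)$ and $(v,a')$ form such a pair in $M\otimes N'$. Hence $r^M(v)r^{N'}(a)=1=r^{N'}(a)$, and again $r^M=1$.

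We now know that $\pi(v_R)=hP(v_C)$ in every model. Apply this in $M_\epsilon$ with the choices of Lemma 3. The factor $h^\epsilon$ does not involve $\zeta$, and it tends to $h^M$ times a positive function of the added coordinates. Compare the coefficients of $\epsilon^n$ in

$$\Delta\pi^\epsilon(v_R)/h^\epsilon=\Delta P^\epsilon(v_C).$$

By (6) and Lemma 1(c),

$$\pi^M(v_R,v_K=u)=c''\,h^M\,P^M(v_C,V_K=u),$$

where $c''$ does not depend on $u$. Summing over $u$ gives $c''=1$.

The left side is positive for every $u$, so no variable of $K$ is fixed by $P$. That is, $K\cap X'=\emptyset$. We have thus shown $\pi(v_{R\cup K})=hP(v_{C\cup K})$, with $h$ free of $v_t$, $v_J$ and $v_K$. Summing over $v_t$ shows that the smaller comparison holds. Dividing gives $k_t=P(v_t|v_{(C\cup K)\setminus t})$ in every model, and by Lemma 2 the normal forms coincide. ∎

Lemma 5 decides a comparison by computing at most $2|H|$ normal forms, each by graph search. The procedure of Theorem 1 is now as follows.

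1. Put every kernel in normal form. Working backwards, delete every $t$ with $t\notin R_t$.
2. Run through $t$ from first to last. For each $b\in B_t\setminus R_t$, decide the comparison $(\Pi_{<t},R_t^-,P_t,B_t,\{b\})$, where $\Pi_{<t}$ is the part of the plan before $t$.
3. As soon as a comparison holds, remove $b$ from $B_t$ and return to step 1. If none holds, stop.

When step 2 reaches $t$, no variable is redundant at an earlier step, so $\Pi_{<t}$ is reduced for $R_t^-$. Lemma 5 therefore applies, and the comparison holds exactly when $b$ is redundant at $t$. By Section 3.2 every change preserves the target, and the final plan is reduced.

Each removal lowers $\sum_t|T_t|$, and step 1 never raises it. There are thus $O(|H|^2)$ rounds with $O(|H|^2)$ comparisons each, or $O(|H|^5)$ normal forms in all. This completes the proof of Theorem 1. ∎

**Example 1 ctd.:** The cores of the two mediator kernels have observed parts $\{W,Z_1\}$ and $\{W,Z_1,Z_2\}$. Each is one district. Neither is reachable for $\mathcal E=\{\emptyset\}$, because $X$ is never removed. The kernels for $L$ and $Y$ have normal forms $p(l;\sigma_X=x,\sigma_{Z_1}=z_1)$ and $p(y;\sigma_X=x,\sigma_{Z_2}=z_2)$.

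We test $W$ at $Z_2$, where $B_{Z_2}=\{W,Z_1\}$. In the recursion, $L$ is not tied and does not have $W$ as an input. Both $Z_1$ and $W$ are tied, and their kernels match. So $W$ is redundant, and the kernel for $Z_2$ becomes $p(z_2;\sigma_L=l)$. Next $W$ is redundant at $Z_1$, and it is then deleted. The remaining kernels are identifiable, and

$$\theta(x,x^*)=\sum_{z_1,l,z_2}p(z_1|x^*)\,p(l|x,z_1)\,p(z_2|l)\sum_{z_1'}p(z_1'|x)\,p(y|x,z_1',z_2).$$

Suppose instead that $Z_2$ is drawn from $p(z_2|w,l;\sigma_X=x^*)$, so that $B_{Z_2}=\{W,L\}$. The tests for both $W$ and $L$ fail at $L$, which is now tied and whose kernel has the label $x$ where $x^*$ is required. The plan is reduced and still contains $p(z_1|w;\sigma_X=x^*)$. Omitting one conditioning variable has therefore made $\theta(x,x^*)$ unidentifiable.

### 4.4 CONTRASTS

A difference might be identifiable even though its terms are not. For direct and indirect effects this happens only when the difference is identically zero.

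**Theorem 2:** *Consider a reduced plan for $\theta(x,x^*)$.*

(a) *$DE$ vanishes in all models if and only if the plan contains no label that belongs to $x$ but not to $x^*$. The same holds for $IE$ with $x$ and $x^*$ interchanged.*

(b) *An effect that does not vanish in all models is identifiable if and only if both of its terms satisfy the criterion of Theorem 1.*

*Proof.* For (a), relate two models if they differ only in the states assigned to the labels that belong to $x$ but not to $x^*$. This relation is stable, since (4) does not refer to labels. In any model, $\theta(x^*,x^*)$ equals $\theta(x,x^*)$ evaluated in the unique related model that gives $x$ the states of $x^*$. Hence $DE$ vanishes identically exactly when $\theta(x,x^*)$ is invariant. By Lemmas 4 and 2, this means that none of these labels occurs. The argument for $IE$ is the same.

For (b), sufficiency is clear. Let the effect $\theta_1-\theta_2$ be identifiable, and fix a model $N$ with $\theta_1^N\ne\theta_2^N$. If $M$ and $M'$ have the same data and label values, then so do $M\otimes N$ and $M'\otimes N$. Therefore

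$$(\theta_1^M-\theta_1^{M'})\otimes\theta_1^N=(\theta_2^M-\theta_2^{M'})\otimes\theta_2^N.$$

Distinct pmfs are linearly independent, so both differences vanish. ∎

Didelez et al. impose their condition (9) to ensure that $\theta(x,x)=p(y;\sigma_X=x)$, so that the two effects add up to the total effect. This property can also be decided exactly. Reduce the plan for $\theta(x,x)$ and apply Lemma 5 with $R=C=J=Y$ and $P=p(\cdot\,;\sigma_X=x)$. Two pmfs have a constant ratio only if they are equal.

### 4.5 BASELINE COVARIATES

For the original setting (1), the criterion can be put in terms of d-separation. Let $Y$ be one variable, and let $X$, $Z$ and $W$ be disjoint sets not containing it. Assume that $W$ precedes $Z$, that $Z$ precedes $Y$, and that $W$ contains no descendant of $X$.

Let $Z'$ consist of the mediators that have a directed path to $Y$ with no other vertex in $X\cup Z$. Starting from $W'=W$, repeatedly delete any $b\in W'$ that is d-separated by $W'\setminus b$ either

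- from $Y$ in $G$ with $X\cup Z'$ deleted, or
- from $Z'$ in $G$ with $X$ deleted,

until no such $b$ remains. This resembles the covariate selection of de Luna et al. (2011).

**Corollary:** *Whatever the order of deletion, (1) is identifiable if and only if both*

$$p(w',z';\sigma_X=x^*)\quad\text{and}\quad p(w',y;\sigma_X=x,\sigma_{Z'}=z')$$

*are identifiable, as decided by (F1).*

*Proof.* Replacing $Z$ by $Z'$ leaves the outcome factor of (1) unchanged, and the other mediators sum out. At each deletion of a covariate $b$, one of the two conditional factors is free of $v_b$. Summing over $v_b$ then gives (1) with $b$ omitted, because the covariates have the same distribution in all the regimes involved.

Write the final expression as a plan by the chain rule, and pass to normal forms. Every member of $Z'$ is an input of $k_Y$, because of its directed path. Every $b\in W'$ is an input too, since d-connection implies dependence in some positive model (Meek, 1995). Hence every $t$ lies in $R_t$, and a variable can only be redundant at $Y$.

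There $g_Y=p(w')p(z'|w';\sigma_X=x^*)/P_Y(v_{B_Y})$, and the denominator does not involve $z'$. If $g_Y$ were free of $v_b$ in all models, then so would be $g_Y/\sum_{z'}g_Y=p(z'|w';\sigma_X=x^*)$. This contradicts the d-connection of $b$ and $Z'$.

The plan is therefore reduced. Its kernels determine, and are determined by, the two displayed distributions, so Theorem 1 gives the claim. ∎

## 5 DISCUSSION

We have replaced the sufficient conditions of Didelez, Dawid & Geneletti (2006) by an exact criterion, and extended it from one draw of the mediator to arbitrary sequences of draws. The reduction does not depend on $\mathcal E$. The reduced plan therefore also shows which districts further experiments must make reachable when observational data do not suffice.

Identifiability has its usual nonparametric meaning here, with no bound on the sizes of the state spaces, and our counterexamples enlarge them. We do not claim necessity for state spaces of prescribed size, or under restrictions such as the absence of interaction. We also assume that each study records all observed variables that it does not set.

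Finally, whether these effects have a mechanistic interpretation for individuals is a separate question (Miles, 2023). Our results concern the regimes as they are defined.
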